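# Exact Robust PCA by Iterated Cross Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust PCA asks for a rank-$r$, $\mu$-incoherent matrix $L^*$ when a fraction $\gamma^*$ of every row and column has been corrupted. Zhang and Yang proved that gradient descent on the manifold of low-rank matrices converges linearly to $L^*$ if $\gamma^*=O(1/(\kappa\mu r^{3/2}))$, where $\kappa$ is the condition number. We give a randomized algorithm that tolerates the optimal order $\gamma^*=O(1/(\mu r))$ and terminates with $L^*$ exactly. On an $n\times n$ input it reads $O(nr\log n+\mu^2r^2\log^2n)$ entries and uses $O(nr^{\omega-1}\log n+\mu^2r^{\omega}\log^5n)$ arithmetic operations in expectation, where $\omega\le3$ is an exponent of matrix multiplication. Neither bound involves $\kappa$ or a target accuracy. A lower bound shows that the first term in the number of entries is optimal, and that the second is optimal up to its logarithmic factor. The underlying iteration converges from every starting point and works over any field.

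## 1 Introduction

Many data matrices have low rank apart from a small set of grossly wrong entries. Robust PCA models such a matrix as $Y=L^*+S^*$, where $L^*$ has rank $r$ and $S^*$ is sparse, and asks for $L^*$. We study the standard worst-case model: $L^*$ is $\mu$-incoherent, and $S^*$ is arbitrary except that it occupies at most a fraction $\gamma^*$ of each row and column. In this introduction $Y$ is $n\times n$, and we review only methods with recovery guarantees. All bounds use the normalization of $\mu$ in Section 4, which some authors denote by $\mu^2$.

Convex relaxation [4, 5] succeeds for $\gamma^*=O(1/(\mu r))$ [12], which is the best possible order, but it is expensive. Alternating projection [17] has the same tolerance and reaches accuracy $\epsilon$ in $O(n^2r^2\log(1/\epsilon))$ operations. Factored gradient descent [23] costs $O(n^2r)$ per iteration, with a tolerance and a rate that depend on $\kappa$. Zhang and Yang [24] removed $\kappa$ from the rate by working on the manifold of rank-$r$ matrices. Their theorem requires a starting point within $O(\sigma_r(L^*))$ of $L^*$, and their initialization provides one if $\gamma^*=O(1/(\kappa\mu r^{3/2}))$. Scaled gradient descent [21] has a guarantee of the same order.

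Subsampling reduces the cost further. The best bound we know at the optimal corruption level is due to Cherapanamjeri, Gupta and Jain [6]. They read $O(\mu^2r^2n\log^2n\log^2(1/\epsilon))$ entries and spend $O(r)$ operations per entry; see [22] for an analysis without sample splitting. Robust CUR [2] runs a robust PCA solver on sampled rows and columns, with a tolerance that depends on $\kappa$. Recent nonconvex methods have sample complexity linear in $r$ [3, 11], but they treat matrix completion without corruptions. All these iterations reach $L^*$ only in the limit.

There are also algebraic approaches. Hardt and Moitra [10] use linear dependencies in random samples when entire data points are outliers. Random consensus [18] is exact for subspaces in general position, but it searches for uncorrupted blocks of order $r+1$. When $\gamma^*\asymp1/r$, a random block of that size can contain order $r$ corruptions. David, Goldenberg and Krauthgamer [7] work over general fields and obtain an approximation in Hamming distance.

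The contribution of this paper is an algorithm that recovers $L^*$ **exactly**, for $\gamma^*=O(1/(\mu r))$, from
$$O(nr\log n+\mu^2r^2\log^2n)\ \text{ entries, in }\ O(nr^{\omega-1}\log n+\mu^2r^\omega\log^5n)\ \text{ expected operations.}$$
It tolerates more corruption than [24] by a factor of order $\kappa\sqrt r$. Up to logarithms, its total cost never exceeds that of one iteration of [24], and is far smaller when $\mu r\ll n$. Compared with [6], it removes the dependence on $\epsilon$ and saves a factor $\mu^2r$ in the terms proportional to $n$, even with $\omega=3$. Like the main theorem of [24], the result concerns noiseless data with all entries available.

The obstacle is the following. A uniform sample may need order $\mu r\log r$ rows to span the row space, and nearly every row of a block that large may be corrupted. We therefore use blocks of order $\mu r$, which give only partial information. The partially repaired matrix tells us which rows and columns to sample next, and these in turn repair more entries. We show that the two errors contract jointly.

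Section 2 collects background and Section 3 presents the algorithms. Section 4 states the guarantees and compares them with earlier ones. Section 5 concludes, and the proofs are in the Appendix.

## 2 Background

### 2.1 Notation and cost model

Matrices have entries in a field $\mathbb F$. We write $A_{I,J}$, $A_{I,\cdot}$ and $A_{\cdot,J}$ for submatrices, and $\|A\|_0$ for the number of nonzero entries. A *line* is a row or a column. Our error measure is
$$\beta(A)=\text{the least number of lines that contain all nonzero entries of }A .$$
It is an integer, it is at least $\operatorname{rank}A$, and it vanishes only at $A=0$.

Reading an entry, a field operation, a zero test, and an operation on $O(\log n)$-bit integers (including a uniform random draw) each cost one unit. Fix $\omega\in(2,3]$ such that $s\times s$ matrices can be multiplied in $O(s^\omega)$ operations.

The *greedy row basis* of a matrix is found by scanning its rows in order and keeping each row that is not spanned by the earlier ones. For an $a\times b$ matrix of rank $s$ it can be computed in $O(ab(1+s)^{\omega-2})$ operations, and a nonsingular $s\times s$ matrix can be inverted in $O(s^\omega)$ operations [13]. For $\omega=3$ this is Gaussian elimination.

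The *majority* of $M$ values is the value that occurs more than $M/2$ times, or $0$ if there is none. It can be found in $O(M)$ operations.

### 2.2 Cross approximation

Given a matrix $X$ and index sets $I,J$, let $I'\subseteq I$ and $J'\subseteq J$ index the greedy row and column bases of $X_{I,J}$. Then $X_{I',J'}$ is nonsingular. The cross approximation [9] is
$$C(X;I,J)=X_{\cdot,J'}\,X_{I',J'}^{-1}\,X_{I',\cdot},$$
interpreted as $0$ if $X_{I,J}$ has rank $0$. It reproduces the sampled block:
$$X_{I,J'}X_{I',J'}^{-1}X_{I',J}=X_{I,J}.\tag{1}$$
The orthographic retraction used in [24] has the form $(XR)(Q^TXR)^{-1}(Q^TX)$. Cross approximation is the same formula with coordinate vectors as the columns of $Q$ and $R$. This choice keeps most corrupted entries out of any given prediction.

## 3 Proposed algorithms

We first treat a square *core problem*. Let $t\ge1$ be an integer and $d=6400t$. We are given $Z=L+S\in\mathbb F^{N\times N}$, where:

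- **(C1)** Every line of $S$ has at most $t$ nonzero entries.
- **(C2)** $L$ has rank $r\ge1$, and deleting any $b$ rows, or any $b$ columns, lowers its rank by at most $b/d$.

Deleting all rows shows that $rd\le N$. Let $M$ be a positive integer, the number of votes, and set
$$q=128/d,\qquad h=\lceil\log_2N\rceil,\qquad \delta=N^2e^{-M/8}.$$
The iteration uses three operations. Every random draw uses fresh randomness.

**Patching.** Given an estimate $W$, start with $\Omega=\emptyset$ and scan the positions where $W\ne Z$. Add a position to $\Omega$ if its row and its column each contain fewer than $2t$ positions of $\Omega$. The matrix $\operatorname{Patch}(W)$ equals $W$ on $\Omega$ and $Z$ elsewhere. This plays the role of the thresholding step in [23, 24], but it ignores magnitudes.

**Packing.** Given a matrix $A$ with $N$ rows, give every row load $0$ and perform $dh$ rounds. In each round, order the rows of load less than $4h$ by increasing load, record the index set of their greedy basis, and add one to the load of each selected row. The list of recorded sets is $\operatorname{Pack}(A)$.

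Call a list *balanced* if every index lies in at most a fraction $4/d$ of its sets. The list $\operatorname{Pack}(A)$ is always balanced, as is the one-element list $(\emptyset)$. The procedure is a capped version of Thorup's greedy packing [20], studied for matroids in [1, 8]. We will show that it tolerates wrong rows in $A$.

**Voting.** Let $\mathcal P,\mathcal Q$ be lists of subsets of $[N]$, and let $0<\rho\le q$. A sample from $\mathcal D(\mathcal P,\mathcal Q,\rho)$ is a pair
$$I=P\cup R,\qquad J=Q\cup R'.$$
Here $P$ and $Q$ are uniform members of the two lists, $R$ and $R'$ contain each index independently with probability $\rho$, and all four sets are independent. The matrix $\operatorname{Vote}(X,\mathcal P,\mathcal Q,\rho)$ is the entrywise majority of $C(X;I,J)$ over $M$ independent samples.

> **Algorithm 1: Iterated cross approximation.**
>
> **Input:** $Z$, $t$, $M$, and any matrix $W^{(0)}$.
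>
> **Initialization:** $\mathcal P^{(0)}=\mathcal Q^{(0)}=(\emptyset)$.
>
> **Loop:** For $k=0,1,2,\dots$:
> 1. Let $X=\operatorname{Patch}(W^{(k)})$.
> 2. Draw $(I,J)$ from $\mathcal D(\mathcal P^{(k)},\mathcal Q^{(k)},q)$. Let $\mathcal P^{(k+1)}=\operatorname{Pack}(X_{\cdot,J})$ and $\mathcal Q^{(k+1)}=\operatorname{Pack}((X_{I,\cdot})^T)$.
> 3. Let $W^{(k+1)}=\operatorname{Vote}(X,\mathcal P^{(k+1)},\mathcal Q^{(k+1)},q)$.

The iterates need not have rank $r$, and convergence does not depend on $W^{(0)}$. A good starting point only keeps the ranks, and hence the cost, small.

> **Algorithm 2: Initialization.**
>
> Put $\rho_j=2^{j-h}q$ and $W_0=0$. For $j=1,\dots,h$, let
> $$W_j=\operatorname{Vote}(\operatorname{Patch}(W_{j-1}),(\emptyset),(\emptyset),\rho_j).$$
> **Output:** $W_h$.

### 3.1 Subsampling

For a general $Y\in\mathbb F^{n_1\times n_2}$, let $n=\max(n_1,n_2)\ge2$. We solve a small random core and extend its solution. This two-stage plan appears in [16], and our extension is information-set decoding [19]. The integer $m$ below is $\lceil\mu r\rceil$ in the incoherent case.

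> **Algorithm 3: Exact robust PCA.**
>
> **Input:** Access to the entries of $Y$; integers $r$ and $m$.
>
> **Parameters:** $t=\lceil10\log_2n\rceil$, $d=6400t$, $N=2md$, $M=\lceil8\ln(2^tN^2)\rceil$.
> 1. Draw $i_1,\dots,i_N\in[n_1]$ and $j_1,\dots,j_N\in[n_2]$ independently and uniformly. Read $Z=(Y_{i_a,j_b})_{a,b}$. Define, without reading them, $Y^{\rm col}=(Y_{i,j_b})_{i,b}$ and $Y^{\rm row}=(Y_{i_a,j})_{a,j}$.
> 2. Run Algorithm 2 on $Z$, followed by $h+t$ iterations of Algorithm 1. Call the result $W$.
> 3. Let $\mathcal P=\operatorname{Pack}(W)$ and $\mathcal Q=\operatorname{Pack}(W^T)$. Report failure unless $\operatorname{rank}W=r$ and all listed sets have size $r$. Fix $I_0\in\mathcal P$ and $J_0\in\mathcal Q$.
> 4. Let $\widehat U$ be the entrywise majority of $Y^{\rm col}_{\cdot,Q}W_{I_0,Q}^{-1}$ over $M$ uniform draws of $Q\in\mathcal Q$.
> 5. Let $\widehat V^T$ be the entrywise majority of $W_{I_0,J_0}W_{P,J_0}^{-1}Y^{\rm row}_{P,\cdot}$ over $M$ uniform draws of $P\in\mathcal P$.
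>
> **Output:** $\widehat U\in\mathbb F^{n_1\times r}$ and $\widehat V\in\mathbb F^{n_2\times r}$.

## 4 Theoretical analysis

Let $Y=L^*+S^*$ with $\operatorname{rank}L^*=r\ge1$. The assumptions of [24] are:

- **(A1)** $S^*$ has at most $\gamma^*n_2$ nonzero entries per row and at most $\gamma^*n_1$ per column.
- **(A2)** $\mathbb F=\mathbb R$, and in the compact SVD $L^*=U^*\Sigma^*V^{*T}$ the rows of $U^*$ and $V^*$ have squared norms at most $\mu r/n_1$ and $\mu r/n_2$, respectively.

We may take $\mu r\le n$. In place of (A2) we need only the following condition, which makes sense over any field.

- **(A2′)** For an integer $m\le n$, deleting any $b$ rows of $L^*$ lowers its rank by at most $mb/n_1$, and deleting any $b$ columns lowers it by at most $mb/n_2$.

Condition (A2) implies (A2′) with $m=\lceil\mu r\rceil$. Indeed, suppose that deleting the rows in $B$ lowers the rank by $s$. Then there are $s$ orthonormal vectors $w$ for which $U^*w$ is supported in $B$. Hence $s\le\|U^*_{B,\cdot}\|_F^2\le\mu r|B|/n_1$. The same argument applies to columns.

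All probabilities below refer to the random choices of the algorithm. The input is fixed and arbitrary.

**Theorem 1 (Global convergence rate).** *Assume (C1) and (C2). For every $W^{(0)}$ and every $k\ge0$, Algorithm 1 satisfies*
$$\mathbb E\,\beta(W^{(k)}-L)\le2^{-k}\Big(\beta(W^{(0)}-L)+\frac{rd}4\Big)+2\delta .$$
*In particular, $\Pr(W^{(k)}\ne L)\le2^{1-k}N+2\delta$.*

**Remark 1.** If $Y$ is square, satisfies (A1) and (A2), and $1/n\le\gamma^*\le1/(6400\mu r)$, then Theorem 1 applies directly to $Z=Y$ with $t=\lfloor\gamma^*n\rfloor$. With $M=O(\log n)$, the iteration therefore reaches $L^*$ with high probability in $O(\log n)$ steps, from any starting point and without knowing $r$.

**Theorem 2 (Initialization and cost).** *Assume (C1), (C2) and $\delta\le1$. Algorithm 2 uses $O(hMN^2r^{\omega-2})$ expected operations, and $\mathbb E\,\beta(W_h-L)\le rd$. Started from $W_h$, the first $k$ iterations of Algorithm 1 use $O((dh+M)(k+d)N^2r^{\omega-2})$ expected operations.*

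These two statements lead to the main result.

**Theorem 3 (Exact recovery).** *Assume (A1), (A2′) and $\gamma^*\le10^{-5}/m$. With probability at least $1-n^{-6}$, Algorithm 3 returns factors with $\widehat U\widehat V^T=L^*$. It reads*
$$O(nr\log n+m^2\log^2n)$$
*entries of $Y$, and its expected number of operations is*
$$O(nr^{\omega-1}\log n+m^2r^{\omega-2}\log^5n).$$
*In particular, this holds under (A1) and (A2) with $m=\lceil\mu r\rceil$.*

**Theorem 4 (Lower bound).** *Let $n_1=n_2=n$, and let $\mu\ge2$ and $r\ge1$ be integers such that $m=\mu r$ divides $n$. Let $\gamma^*=10^{-5}/m$ and suppose that $\gamma^*n\ge\log_2n$. Consider a randomized algorithm that adaptively reads at most $B$ entries and returns $L^*$ with probability at least $1-1/n$ on every input satisfying (A1) and (A2). Then*
$$B=\Omega(nr\log n+m^2).$$

**Remark 2.** In the range of Theorem 4, the number of entries in Theorem 3 is optimal up to a constant when $\mu^2r\log n=O(n)$, and up to a factor $\log^2n$ otherwise. The order $1/(\mu r)$ of the corruption level is known to be optimal; Appendix D recalls the example.

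### 4.1 Comparison with previous works

Table 1 compares the guarantees for $n\times n$ matrices. We set $\omega=3$, so that none of the gain comes from fast matrix multiplication.

| Method | Corruption level | Entries read | Operations | Output |
|---|---|---|---|---|
| Manifold or scaled gradient descent [24, 21] | $\frac1{\kappa\mu r^{3/2}}$ | $n^2$ | $n^2r\log\frac1\epsilon$ | error $\epsilon$ |
| Alternating projection [17] | $\frac1{\mu r}$ | $n^2$ | $n^2r^2\log\frac1\epsilon$ | error $\epsilon$ |
| Subsampled projected gradient [6] | $\frac1{\mu r}$ | $\mu^2r^2n\log^2n\log^2\frac1\epsilon$ | $\mu^2r^3n\log^2n\log^2\frac1\epsilon$ | error $\epsilon$ |
| Theorem 3 | $\frac1{\mu r}$ | $nr\log n+\mu^2r^2\log^2n$ | $nr^2\log n+\mu^2r^3\log^5n$ | exact |

*Table 1: Orders of magnitude, with $\sigma_1(L^*)=1$. The accuracy-dependent logarithms of earlier methods are abbreviated to $\log(1/\epsilon)$.*

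Zhang and Yang assess an algorithm by the accuracy it needs at initialization, its convergence rate, and its corruption level under perfect and under computed initialization. Here no initial accuracy is needed, and $O(\log n)$ iterations give zero error. The level $1/(\mu r)$, which [24] obtains only from a start already close to $L^*$, holds globally.

The earlier methods keep some advantages. Our constants are large and unoptimized, so the comparison is asymptotic. Our algorithm is randomized and relies on exact rank computations, and we make no claim about rounding errors or bit complexity. It does not handle dense noise or a prescribed set of missing entries, which [24] treats in separate theorems.

## 5 Conclusion

At the optimal order of adversarial corruption, noiseless robust PCA can be solved exactly, at a cost that is independent of the condition number and of the sizes of the corruptions. The number of entries read is nearly optimal. The analysis measures error by counting wrong lines, so that linear convergence implies finite termination. It remains open whether a method that is stable under dense noise can have the same cost.

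## Appendix

In Appendices A and B and in Lemmas 1–4 we assume (C1) and (C2). The *deficiency* of a row set $I$ is $\operatorname{def}(I)=r-\operatorname{rank}L_{I,\cdot}$, and that of a column set $J$ is $\operatorname{def}(J)=r-\operatorname{rank}L_{\cdot,J}$. The deficiency of a list is the average over its members. Statements about rows hold for columns by transposition.

If the lists are balanced and $\rho\le q$, each index belongs to a sampled $I$ or $J$ with probability at most
$$p:=4/d+q=132/d,\qquad\text{and}\qquad pt\le1/48.\tag{2}$$

### A. Proof of Theorem 1

We use four lemmas, proved in Appendix E. Lemma 2 is the sampling lemma of Karger, Klein and Tarjan [15] in its matroid form [14].

**Lemma 1 (Patching).** *For every $W$, the matrix $E=\operatorname{Patch}(W)-L$ has at most $3t$ nonzero entries per line, and $\|E\|_0\le5t\,\beta(W-L)$.*

**Lemma 2 (Sampling).** *Fix $P,K\subseteq[N]$, and let $R$ contain each index independently with probability $\rho>0$.*

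*(a) The expected number of $i\in K$ for which $L_{i,\cdot}$ is not spanned by the rows of $L$ in $(P\cup R)\cap K$ is at most $\operatorname{def}(P\cap K)/\rho$.*

*(b) $\mathbb E\operatorname{def}(P\cup R)\le\operatorname{def}(P)/(\rho d)$.*

**Lemma 3 (Packing).** *If $A$ differs from $L_{\cdot,J}$ in $b$ rows, then $\operatorname{def}(\operatorname{Pack}(A))\le\operatorname{def}(J)+6b/d$.*

**Lemma 4 (Voting).** *Suppose that $E=X-L$ has at most $3t$ nonzero entries per line, that $\mathcal P,\mathcal Q$ are balanced, and that $0<\rho\le q$. Then $W=\operatorname{Vote}(X,\mathcal P,\mathcal Q,\rho)$ satisfies*
$$\mathbb E\,\beta(W-L)\le\frac{16}\rho\Big(\operatorname{def}(\mathcal P)+\operatorname{def}(\mathcal Q)+\frac{8p}d\|E\|_0\Big)+\delta .$$
*If $\mathcal P=\mathcal Q=(\emptyset)$, then $\mathbb E\,\beta(W-L)\le32r/\rho+\delta$.*

Define
$$\beta_k=\beta(W^{(k)}-L),\qquad D_k=d\big(\operatorname{def}(\mathcal P^{(k)})+\operatorname{def}(\mathcal Q^{(k)})\big),\qquad\Psi_k=\beta_k+D_k/8 .$$
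Write $\mathbb E_k$ for expectation given the state after $k$ iterations, and let $E=\operatorname{Patch}(W^{(k)})-L$. Lemma 1 and (2) give
$$p\|E\|_0\le\tfrac5{48}\beta_k.\tag{3}$$

In Step 2, the expected number of rows in which $X_{\cdot,J}$ differs from $L_{\cdot,J}$ is at most $p\|E\|_0$. Since $qd=128$, Lemma 2(b) gives $\mathbb E_k\operatorname{def}(J)\le\operatorname{def}(\mathcal Q^{(k)})/128$. The corresponding bounds hold for $I$. Applying Lemma 3 to both lists,
$$\mathbb E_kD_{k+1}\le\frac{D_k}{128}+12p\|E\|_0\le\frac{D_k}{128}+\frac54\beta_k .$$
For Step 3, apply Lemma 4 conditionally on the new lists and then average. By (3),
$$\mathbb E_k\beta_{k+1}\le\frac18\mathbb E_kD_{k+1}+p\|E\|_0+\delta\le\frac18\mathbb E_kD_{k+1}+\frac5{48}\beta_k+\delta .$$
Therefore
$$\mathbb E_k\Psi_{k+1}\le\frac14\Big(\frac{D_k}{128}+\frac54\beta_k\Big)+\frac5{48}\beta_k+\delta=\frac5{12}\beta_k+\frac{D_k}{512}+\delta\le\frac12\Psi_k+\delta .$$
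Since $\Psi_0=\beta_0+rd/4$, induction proves the first claim. The second follows from Markov's inequality, because $\beta_0\le N$, $rd\le N$, and $\beta_k\ge1$ whenever $W^{(k)}\ne L$. ∎

### B. Proof of Theorem 2

Patching costs $O(N^2)$. A packing round on a matrix of rank at most $s$, or a cross approximation whose block has rank at most $s$, costs
$$O\big(N^2(1+s)^{\omega-2}\big)=O\big(N^2r^{\omega-2}(1+s/r)\big).\tag{4}$$
It therefore suffices to bound expected ranks.

For $0\le j\le h$ we have
$$\mathbb E\,\beta(W_j-L)\le33r/\rho_j.\tag{5}$$
For $j=0$ this holds because $N\le2^h\le1/\rho_0$. For $j\ge1$ it follows from Lemma 1, the last part of Lemma 4, and $\delta\le1$. At $j=h$ the bound is $33rd/128\le rd$.

In stage $j$ of Algorithm 2, put $X=\operatorname{Patch}(W_{j-1})$ and $E=X-L$. A sampled block has rank at most $r+\|E_{I,J}\|_0$. By Lemma 1, (5) and $qt=1/50$,
$$\mathbb E\operatorname{rank}X_{I,J}\le r+\rho_j^2\cdot5t\cdot\frac{33r}{\rho_{j-1}}=r+330\,t\rho_jr\le8r .$$
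There are $hM$ blocks, so (4) gives the cost of Algorithm 2.

In iteration $l$ of Algorithm 1, every matrix on which elimination is performed is, up to transposition, a submatrix of $X_{\cdot,J}$ or $X_{I,\cdot}$ for a sampled pair $(I,J)$. By (2) and (3), its expected rank is at most $r+p\,\mathbb E\|E\|_0\le r+\mathbb E\beta_l$. Theorem 1 gives $\mathbb E\beta_l\le2^{1-l}rd+2$. The iteration has $2dh$ packing rounds and $M$ cross approximations, so its expected cost is
$$O\big((dh+M)N^2r^{\omega-2}(1+2^{-l}d)\big).$$
Summing over $0\le l<k$ completes the proof. ∎

### C. Proof of Theorem 3

The next lemma shows that the sampled core satisfies (C1) and (C2). Part (b) is a version of Karger's theorem on sampling in matroids [14]; we give a direct proof in Appendix E.

**Lemma 5 (Subsampling).** *Under the hypotheses of Theorem 3, the following both hold with probability at least $1-(2n+1)2^{-t}$.*

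*(a) Every row of $S^*$ has at most $t$ nonzero entries in the columns $j_1,\dots,j_N$, counted with multiplicity. The same is true of every column and the rows $i_1,\dots,i_N$.*

*(b) The matrix $L=(L^*_{i_a,j_b})_{a,b}$ has rank $r$ and satisfies (C2).*

**Correctness.** Condition on a sample for which (a) and (b) hold. The choice of $M$ gives $\delta\le2^{-t}$. By Theorem 1, Step 2 returns $W=L$ except with probability $2^{1-h-t}N+2\delta\le4\cdot2^{-t}$.

Suppose that $W=L$. Lemma 3 with $J=[N]$ and $b=0$ shows that both lists in Step 3 have deficiency zero. Their members are therefore bases of size $r$, and the test is passed.

Write $L^*=UV^T$ with factors of width $r$. Let $\bar U$ and $\bar V$ consist of the sampled rows of these factors, so that $L=\bar U\bar V^T$. For $P\in\mathcal P$ and $Q\in\mathcal Q$, the $r\times r$ matrices $\bar U_{P,\cdot}$ and $\bar V_{Q,\cdot}$ are invertible. If row $i$ of $Y^{\rm col}$ has no corruption in $Q$, then
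$$Y^{\rm col}_{i,Q}L_{I_0,Q}^{-1}=U_{i,\cdot}\bar V_{Q,\cdot}^T\big(\bar U_{I_0,\cdot}\bar V_{Q,\cdot}^T\big)^{-1}=U_{i,\cdot}\bar U_{I_0,\cdot}^{-1}.$$
The right side does not depend on $Q$. By (a) and balance, $Q$ avoids the corruptions of row $i$ with probability at least $1-4t/d\ge3/4$. By Hoeffding's inequality, row $i$ of $\widehat U$ takes this value except with probability $e^{-M/8}\le2^{-t}$.

Similarly, if column $j$ of $Y^{\rm row}$ has no corruption in $P$, then
$$L_{I_0,J_0}L_{P,J_0}^{-1}Y^{\rm row}_{P,j}=\bar U_{I_0,\cdot}V_{j,\cdot}^T .$$
Thus, except with probability $2n2^{-t}$, we have $\widehat U=U\bar U_{I_0,\cdot}^{-1}$ and $\widehat V^T=\bar U_{I_0,\cdot}V^T$. Their product is $L^*$. The total failure probability is at most $(4n+5)n^{-10}\le n^{-6}$.

**Cost.** The parameters $t,d,h,M$ are $O(\log n)$, and $N=O(m\log n)$. The algorithm reads at most $N^2+Mr(n_1+n_2)$ entries, as claimed.

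On the event of Lemma 5, Theorem 2 bounds the expected cost of Step 2 by $O(m^2r^{\omega-2}\log^5n)$. If also $W=L$, Step 3 costs $O(dhN^2r^{\omega-2})$, which is within this bound. Steps 2 and 3 always cost $O(N^3\log^3n)$, so the exceptional events, of probability at most $n^{-6}$, contribute $O(1)$. Finally, Steps 4 and 5 cost $O(Mnr^{\omega-1})$, by splitting the products into $r\times r$ blocks. ∎

### D. Proof of Theorem 4

Put $w=n/m$.

**The term $m^2$.** Divide the matrix into an $m\times m$ grid of $w\times w$ blocks. Let $A$ equal one on the first $r-1$ diagonal blocks and zero elsewhere. Fill one further block with ones, outside the first $r-1$ block rows and block columns. This gives $G=(m-r+1)^2\ge m^2/4$ distinct matrices of rank $r$, each satisfying (A2).

Fix the random choices of the algorithm. Its first $B$ reads on input $A$ touch at most $B$ of the candidate blocks. It behaves identically on all the other candidates, so it is correct on at most $B+1$ of the $G$ inputs. Averaging gives $(B+1)/G\ge1/2$, and hence $B\ge m^2/8-1$.

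If instead $\gamma^*\ge1/m$, the matrix $A$ is an admissible corruption of every candidate. This is the example mentioned in Remark 2.

**The term $nr\log n$.** Let the columns of $U\in\{0,1\}^{n\times r}$ indicate $r$ disjoint sets of size $w$. Let the columns of $V\in\{0,1\}^{n\times r}$ indicate a partition into sets of size $n/r$. Put $L_0=UV^T$.

A *cell* $z=(a,j)$ is the set of $w$ positions in column $j$ whose rows lie in the $a$-th set of $U$. There are $nr$ disjoint cells. Adding $\eta$ on this cell gives
$$L_z=U(V+\eta e_je_a^T)^T .$$
The right singular factor of $L_0$ has squared row norms $r/n<\mu r/n$. By continuity, for a sufficiently small $\eta\ne0$, the matrix $L_0$ and all the matrices $L_z$ have rank $r$ and satisfy (A2).

Let $s=\lfloor\gamma^*n\rfloor\ge10^{-5}w/2$. Choose a uniform cell $z$ and a uniform subset $H\subseteq z$ of size $s$. Corrupt $L_z$ by subtracting $\eta$ on $H$. The resulting input satisfies (A1) and differs from $L_0$ only on $z\setminus H$.

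With probability at least $1/2$, the random choices of the algorithm lead it to return $L_0$ on input $L_0$. Fix such choices and put $k=\lfloor2B/(nr)\rfloor$. In this run, at least half of the cells have at most $k$ entries read. If $k\le s/2$, then for such a cell the set $H$ contains all the entries read with probability at least $(s/(2w))^k\ge c^k$, where $c=10^{-5}/4$. In that event the algorithm sees the same values on the corrupted input, and wrongly returns $L_0$.

Thus either $c^k/4\le1/n$, or $k>s/2\ge(\log_2n)/4$. Both alternatives give $k=\Omega(\log n)$, and $B\ge knr/2$. Together with the first bound, this proves the theorem. ∎

### E. Proof of Lemmas

**Proof of Lemma 1.** The support of $E$ lies in $\Omega\cup\operatorname{supp}S$, so it has at most $3t$ positions per line. Fix $\beta=\beta(W-L)$ lines that cover the support of $W-L$, and call them marked. They contain at most $3t\beta$ nonzero entries of $E$.

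At a position on no marked line we have $W=L$. If $E\ne0$ there, the position belongs to $\operatorname{supp}S\setminus\Omega$ and $W\ne Z$ there. It was therefore rejected in the scan, so it lies on an unmarked line that contains $2t$ positions of $\Omega$. Call such a line full.

A position of $\Omega$ on no marked line belongs to $\operatorname{supp}S$. Hence at least $t$ of the positions of $\Omega$ on a full unmarked line also lie on marked lines. The marked lines contain at most $2t\beta$ positions of $\Omega$, and each of these lies on at most one unmarked line. So there are at most $2\beta$ full unmarked lines. They contain at most $2t\beta$ positions of $\operatorname{supp}S$, which gives $\|E\|_0\le5t\beta$. ∎

**Proof of Lemma 2.** (a) Scan the indices of $K$, revealing membership in $R$ one index at a time. Call $i$ new if $L_{i,\cdot}$ is not spanned by the rows in $P\cap K$ together with the previously scanned rows in $R$. Whether $i$ is new is decided before its membership is revealed. Each new index in $R$ raises the dimension by one, and this can happen at most $\operatorname{def}(P\cap K)$ times. Thus $\rho\,\mathbb E\#\{\text{new indices}\}\le\operatorname{def}(P\cap K)$. Every row that is unspanned at the end was new.

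(b) Take $K=[N]$, and let $B$ be the set of rows not spanned by those in $P\cup R$. The rows outside $B$ have the same span as those in $P\cup R$. By (C2), $\operatorname{def}(P\cup R)\le|B|/d$. Now apply (a). ∎

**Proof of Lemma 3.** Let $s=\operatorname{rank}L_{\cdot,J}$, and let $K$ be the set of rows on which $A$ and $L_{\cdot,J}$ agree. Deleting a row set $B$ from a matrix lowers its rank by the dimension of the space of vectors in its column space that are supported in $B$. The column space of $L_{\cdot,J}$ is contained in that of $L$, so (C2) gives
$$s-\frac{b+|K\setminus G|}d\le\operatorname{rank}A_{G,\cdot}\le s\qquad\text{for all }G\subseteq K.\tag{6}$$

Let $\lambda_i(\tau)$ be the load of row $i$ after $\tau$ rounds. For every integer $\ell$, including negative ones, define
$$x_\ell(\tau)=\sum_{i\in K}\max(\lambda_i(\tau)-\ell,0),\qquad a_\ell(\tau)=\#\{i\in K:\lambda_i(\tau)\ge\ell\}=x_{\ell-1}(\tau)-x_\ell(\tau).$$
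In round $\tau+1$, the quantity $x_\ell$ increases by the number of selected rows in $K$ whose load is at least $\ell$. If there is such a row, then $\ell<4h$, and all rows of load less than $\ell$ were scanned before it. These selected rows are therefore independent modulo the span of the rows in $G=\{i\in K:\lambda_i(\tau)<\ell\}$. By (6), there are at most $(b+a_\ell(\tau))/d$ of them. Consequently
$$x_\ell(\tau+1)\le\Big(1-\frac1d\Big)x_\ell(\tau)+\frac1d\,x_{\ell-1}(\tau)+\frac bd .$$
Initially $x_\ell(0)\le N\max(-\ell,0)\le N2^{-\ell}$. Induction on $\tau$, for all $\ell$ at once, gives
$$x_\ell(\tau)\le N2^{-\ell}(1+1/d)^\tau+\tau b/d .$$
Taking $\tau=dh$ and $\ell=3h$, and using $N\le2^h$,
$$h\,a_{4h}(dh)\le x_{3h}(dh)\le N(e/8)^h+hb<1+hb .$$
Hence at most $b$ rows of $K$ ever reach the cap $4h$.

Every recorded set $P$ is a basis of the rows that are then below the cap, so (6) gives $|P|\ge s-2b/d$. By balance, the average of $|P\setminus K|$ is at most $4b/d$. The rows in $P\cap K$ are independent in $L$, so $\operatorname{def}(P)\le r-|P|+|P\setminus K|$. The average deficiency is therefore at most $r-s+6b/d$. ∎

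**Proof of Lemma 4.** Consider one sample $I=P\cup R$, $J=Q\cup R'$. Call row $i$ *clean* if $E_{i,J}=0$. Call it *good* if it is clean and $L_{i,\cdot}$ is spanned by the rows of $L$ indexed by the clean members of $I$. Define clean and good columns symmetrically.

Suppose that row $i$ and column $j$ are good. There is a vector $a$, supported on the clean members of $I$, with $L_{i,\cdot}=a^TL_{I,\cdot}$. Since all rows involved are clean, also $X_{i,J}=a^TX_{I,J}$. Symmetrically, $L_{I,j}=X_{I,j}=X_{I,J}b$ for some vector $b$. By (1),
$$C(X;I,J)_{ij}=a^TX_{I,J'}X_{I',J'}^{-1}X_{I',J}\,b=a^TX_{I,J}\,b=a^TL_{I,j}=L_{ij}.\tag{7}$$

Let $\pi_i$ be the probability that row $i$ is clean but not good. The set $K$ of clean rows depends only on $J$. Apply Lemma 2(a) conditionally on $(P,J)$, and use $\operatorname{def}(P\cap K)\le\operatorname{def}(P)+|P\setminus K|$. This gives
$$\sum_i\pi_i\le\frac1\rho\big(\operatorname{def}(\mathcal P)+\mathbb E|P\setminus K|\big).\tag{8}$$
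Since $P$ and $J$ are independent,
$$\mathbb E|P\setminus K|\le\mathbb E\|E_{P,J}\|_0\le\frac{4p}d\|E\|_0.\tag{9}$$
Call row $i$ *exceptional* if $\pi_i>1/16$. There are at most $16\sum_i\pi_i$ exceptional rows, and this set does not depend on the sample. Define exceptional columns in the same way.

By (2), any line fails to be clean with probability at most $3tp\le1/16$. A nonexceptional line is therefore good with probability at least $7/8$. If neither $i$ nor $j$ is exceptional, (7) holds with probability at least $3/4$, and Hoeffding's inequality gives $\Pr(W_{ij}\ne L_{ij})\le e^{-M/8}$.

Cover the support of $W-L$ by the exceptional lines and by one further line for each remaining wrong entry. The expected number of further lines is at most $\delta$. Adding the bounds (8) and (9) for rows and columns proves the first claim. If both lists are $(\emptyset)$, the right side of (8) equals $r/\rho$, which proves the second. ∎

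**Proof of Lemma 5.** (a) For a fixed line, the probability of at least $t$ corrupted samples is at most
$$\binom Nt(\gamma^*)^t\le\Big(\frac{eN\gamma^*}t\Big)^t\le(0.128\,e)^t\le2^{-t}.$$
There are at most $2n$ lines.

(b) Write $L^*=UV^T$ with factors of width $r$. By (A2′), for every subspace of $\mathbb F^r$ of codimension $c$, at least a fraction $c/m$ of the rows of $U$ lie outside it. In particular $r\le m$.

For the analysis, retain each sampled row $U_{i_a,\cdot}$ independently with probability $1/2$. Let $c_a$ be the codimension of the span of the retained rows among the first $a$ samples, so that $c_0=r$. Given the past, the next sample lowers $c_a$ by one with probability at least $c_a/(2m)$. For $1\le s\le r$, the identity $c\binom{c-1}{s-1}=s\binom cs$ gives
$$\mathbb E\Big[\binom{c_{a+1}}s\,\Big|\,\text{past}\Big]\le\Big(1-\frac s{2m}\Big)\binom{c_a}s .$$
Since $N=2md$, it follows that $\Pr(c_N\ge s)\le\mathbb E\binom{c_N}s\le r^se^{-sd}$.

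Let $\mathcal B_s$ be the event that one can delete at most $sd$ of the $N$ sampled rows and leave a span of codimension at least $s$. Given a sample in $\mathcal B_s$, fix such a set of rows. With probability at least $2^{-sd}$ none of them is retained, and then $c_N\ge s$. Hence
$$\Pr(\mathcal B_s)\le\big(r(2/e)^d\big)^s .$$
As $r\le2^t$ and $d=6400t$, we have $r(2/e)^d\le2^{-t}/4$. The union of these events over $s$, for both $U$ and $V$, has probability at most $2^{-t}$.

Outside this union, deleting any $b$ sampled rows of either factor leaves rank at least $r-b/d$. The case $b=0$ shows that both sampled factors have rank $r$. Their product $L$ therefore has rank $r$ and satisfies (C2). ∎
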